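\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\intercal}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Sharp limits of symmetric low-rank matrix estimation\\ across the phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric matrix of low rank is observed in additive Gaussian noise. The replica-symmetric formula of Lelarge and Miolane gives the mutual information up to an error $o(n)$. For bounded priors with a non-degenerate continuous transition, we compute it up to an error $o(1)$, uniformly across the threshold. At the threshold the formula has to be corrected by $\frac1{12}\log n$ and by a scaling function of $n^{1/3}(\lambda-1)$, and the best estimator improves on the trivial one by an amount of exact order $n^{-2/3}$. In rank one, the scaling function depends on the prior only through its squared skewness. For symmetric and for skewed priors, the expansion continues above the threshold. In finite rank we cover the subcritical phase and the critical window. The logarithm then has coefficient $r^2/12$, where $r$ is the multiplicity of the top eigenvalue of the covariance of the prior.
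\end{abstract}

\section{Introduction}

Sparse PCA, synchronization and community detection in dense graphs all reduce to the recovery of a matrix of small rank from noisy entries. Their common model is
\begin{equation}\label{eq:model}
Y_{i,j}=\sqrt{\frac{\lambda}{n}}\,X_i\T X_j+Z_{i,j},\qquad 1\le i<j\le n,
\end{equation}
where the $X_i\in\R^k$ are i.i.d.\ with law $P_0$ and the $Z_{i,j}$ are independent standard Gaussians. Lelarge and Miolane \cite{LM} proved that $\frac1nI(\bX;\bY)$ converges to the replica-symmetric formula conjectured in \cite{LKZ}, extending \cite{DAM,KXZ,BDM}. They deduced the limit of the minimum mean square error (MMSE). Other proofs were found later \cite{BM,EK,M}, and the rank has been allowed to grow \cite{BKR}.

These results locate the information-theoretic threshold, but they do not say how estimation becomes possible. When the transition is continuous, the gain over the trivial estimator tends to zero at the threshold, and it is lost in the error term. In this paper we expand the mutual information itself, without dividing by $n$, up to a vanishing error. The signal strength $\lambda$ may depend on $n$ and approach the threshold at any speed.

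The closest earlier work is that of El Alaoui, Krzakala and Jordan \cite{EKJ1,EKJ2}. For bounded priors in rank one, they found the term of constant order at a fixed non-critical $\lambda$. For the uniform prior on $\{\pm1\}$ and $\lambda<1$, the corresponding analysis goes back to \cite{ALR}. The constant of \cite{EKJ1} diverges at the threshold, and the result excludes symmetric priors above the threshold. The precise critical results that we know of rest on random matrix theory. The top eigenvalue has a critical window of width $n^{-1/3}$ \cite{BBP,BV}. The fluctuations of the free energy of the spherical model in this window are described in \cite{La,JKOP}, and Du and Huang \cite{DH} study the critical Sherrington-Kirkpatrick (SK) model by comparison with the spherical one.

In the language of statistical physics, we prove finite-size scaling at the critical point of the Nishimori line. For the SK model without a planted signal, a logarithmic correction of this type was predicted in \cite{PRS}. Our proof uses no random matrix theory. We let $n$ increase while $n^{1/3}(\lambda-1)$ stays fixed, and we show that the free energy then increases by $\frac1{12n}$ at each step, up to a summable error. This argument also applies to skewed priors, whose scaling functions differ from that of the symmetric ones.

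Section~\ref{sec:main} states the results, and Section~\ref{sec:free} reduces them to three estimates on the free energy. Section~\ref{sec:overlap} controls the overlaps. Section~\ref{sec:ass} treats the critical window and the subcritical phase, and Section~\ref{sec:above} treats the supercritical phase.

\section{Main results}\label{sec:main}

Throughout the paper, $P_0$ has bounded support and mean zero, and $\lambda$ stays in a bounded interval. The letters $c,C$ denote positive constants that depend neither on $n$ nor on $\lambda$. Estimates are for $n$ large enough. We write
$$
\MMSE_n(\lambda)=\frac{2}{n(n-1)}\sum_{i<j}\E\Big[\big(X_i\T X_j-\E[X_i\T X_j|\bY]\big)^2\Big].
$$

\subsection{Rank-one matrix estimation}

Let $k=1$ and $X\sim P_0$, with $\E X^2=1$. Set $\kappa=\E X^3$ and $b=1-\kappa^2/2$. For $Z\sim\mathcal N(0,1)$, define
$$
\ell_\gamma(y)=\int e^{\sqrt\gamma xy-\gamma x^2/2}dP_0(x),\qquad
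\psi(\gamma)=\E[\ell_\gamma(Z)\log\ell_\gamma(Z)],\qquad
\cF(\lambda,q)=\psi(\lambda q)-\frac{\lambda q^2}{4}.
$$
Let $\phi(\lambda)=\sup_{q\ge0}\cF(\lambda,q)$. Theorem 1 of \cite{LM} states that $\frac1nI(\bX;\bY)\to\frac\lambda4-\phi(\lambda)$, and that $\MMSE_n(\lambda)\to1-q^*(\lambda)^2$ when the maximizer $q^*(\lambda)$ is unique.

The threshold for nontrivial estimation is at most $1$. It equals $1$ if and only if $\cF(1,\cdot)\le0$, and this forces $\kappa^2\le2$. We assume that both inequalities are strict:
\begin{equation}\label{eq:H}
\cF(1,q)<0\ \text{ for all }q>0,\qquad\text{and}\qquad\kappa^2<2.\tag{H}
\end{equation}
Then $q^*=\phi=0$ on $[0,1]$. We call $\lambda>1$ \emph{regular} if $\cF(\lambda,\cdot)$ has a unique maximizer and $\partial_q^2\cF<0$ at that point. Fix $\Lambda>1$ such that all $\lambda\in(1,\Lambda]$ are regular. Such a $\Lambda$ exists by Lemma~\ref{lem:scalar} below.

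Let $q=q^*(\lambda)$, and let $\langle\cdot\rangle_*$ denote the posterior law of $X$ given $\sqrt{\lambda q}X+Z$. Set
\begin{gather*}
a_0=\E[\langle x^2\rangle_*^2]-q^2,\qquad a_1=\E[\langle x^2\rangle_*\langle x\rangle_*^2]-q^2,\qquad a_2=\E[\langle x\rangle_*^4]-q^2,\\
\mu_0=4a_1-3a_2,\qquad\mu_1=a_0-2a_1+a_2,\qquad\mu_2=a_0-3a_1+2a_2,
\end{gather*}
and, for $\lambda\neq1$,
$$
\cG(\lambda)=\frac14\Big(\log(1-\lambda\mu_1)-2\log(1-\lambda\mu_2)+\frac{\lambda\mu_0}{1-\lambda\mu_1}-\lambda(a_0+q^2)\Big).
$$
Up to normalization, this is the constant of \cite{EKJ1}. For $\lambda<1$ it equals $-\frac14(\log(1-\lambda)+\lambda)$.

\begin{theorem}\label{th:1}
Assume \eqref{eq:H}. There is a convex $C^1$ function $\cK:\R\to\R$ with $\cK'>0$, which depends on $P_0$ only through $\kappa^2$, such that the following holds. Let $\lambda=\lambda_n\in[0,\Lambda]$ and $t_n=n^{1/3}(\lambda_n-1)$.
\begin{enumerate}
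\item[(i)] If $|\lambda_n-1|=o(n^{-1/4})$, then
$$I(\bX;\bY)=\frac{\lambda_n(n-1)}{4}-\frac{\log n}{12}-\cK(t_n)+o(1).$$
\item[(ii)] If $|t_n|\to\infty$, then for some $S_n\in[0,\log2]$,
$$I(\bX;\bY)=\frac{\lambda_n(n-1)}{4}-n\phi(\lambda_n)-\cG(\lambda_n)-S_n+o(1).$$
One has $S_n=0$ if $\lambda_n<1$ or if $\kappa\ne0$, and $S_n=\log2$ if $\lambda_n>1$ and $P_0$ is symmetric.
\end{enumerate}
\end{theorem}

The two regimes overlap and together cover $[0,\Lambda]$. The term $S_n$ is the entropy of the global sign of $\bX$ given $\bY$. Since $\cG(\lambda)=-\frac14\log|\lambda-1|+O(1)$, the theorem gives the error in the formula of \cite{LM}: uniformly on $[0,\Lambda]$,
$$
I(\bX;\bY)=n\Big(\frac\lambda4-\phi(\lambda)\Big)+\frac14\log\big(|\lambda-1|+n^{-1/3}\big)+O(1).
$$
We also obtain an equivalent of the gain over the trivial estimator, however small this gain is.

\begin{theorem}\label{th:2}
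Assume \eqref{eq:H}, and let $\lambda_n$ stay in a compact subset of $(0,\Lambda)$. Then
$$
1-\MMSE_n(\lambda_n)\sim
\begin{cases}
\lambda_n/(n(1-\lambda_n))&\text{if }t_n\to-\infty,\\
4\cK'(t)\,n^{-2/3}&\text{if }t_n\to t\in\R,\\
q^*(\lambda_n)^2&\text{if }t_n\to+\infty.
\end{cases}
$$
\end{theorem}

\subsection{The scalar channel near the threshold}

The function $\psi$ is smooth on $[0,\infty)$, and $1-2\psi'(\gamma)$ is the MMSE of the channel $\sqrt\gamma X+Z$ \cite{GSV}. By \cite{GWSV}, $2\psi''$ is the mean square of the posterior variance, and
$$\psi(\gamma)=\gamma^2/4-b\gamma^3/6+O(\gamma^4).$$
In particular $q=2\psi'(\lambda q)=\E[\langle x\rangle_*^2]$ and $\mu_1=2\psi''(\lambda q)$. Define $g_b=\frac1b-\frac12\log(1+\frac1b)-\frac14$.

\begin{lemma}\label{lem:scalar}
Assume \eqref{eq:H}. Then $\lambda=1+\eps$ is regular for small $\eps>0$, and as $\eps\downarrow0$,
\begin{equation}\label{eq:small}
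q=\frac\eps b+O(\eps^2),\qquad\phi(\lambda)=\frac{\eps^3}{12b^2}+O(\eps^4),\qquad\cG(\lambda)=-\frac14\log\eps+g_b+o(1).
\end{equation}
Moreover, uniformly for $\lambda\in(1,\Lambda]$ and $x\geq 0$ in a bounded set,
\begin{gather}
\cF(\lambda,q)-\cF(\lambda,x)\ge c(x+q)(x-q)^2,\label{eq:gap}\\
1-\lambda\mu_2\ge1-\lambda\mu_1\ge cq,\qquad|a_1|+|a_2|\le Cq.\label{eq:mu}
\end{gather}
\end{lemma}

\begin{proof}
The function $w(\gamma)=2\psi'(\gamma)/\gamma$ is smooth, with $w(0)=1$ and $w'(0)=-b<0$. We have $\partial_x\cF(\lambda,x)=\frac{\lambda x}2(\lambda w(\lambda x)-1)$. Choose $\delta>0$ such that $w'\le-b/2$ on $[0,2\delta]$. By \eqref{eq:H}, $\cF(\lambda,\cdot)\le-c$ on $[\delta,\infty)$ when $\eps$ is small. So $q$ is the unique root of $\lambda w(\lambda x)=1$ in $[0,\delta]$. This gives regularity and the expansions of $q$ and $\phi$.

For $x\le\delta$, the left side of \eqref{eq:gap} is at least $c\int_q^xz(z-q)dz=\frac c6(2x+q)(x-q)^2$. Hence \eqref{eq:gap} holds for small $\eps$. For the other values of $\lambda$ it follows from regularity and compactness.

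Letting $x\to q$ in \eqref{eq:gap} gives $1-\lambda\mu_1\ge cq$. Next, $\mu_1-\mu_2=a_1-a_2\ge0$, and $|a_1|+|a_2|\le Cq$ because $P_0$ is bounded. Finally, as $\eps\downarrow0$ we have $1-\lambda\mu_1=-\lambda^2qw'(\lambda q)\sim\eps$, $a_1\sim q$ and $a_2=O(q^2)$. This gives the expansion of $\cG$.
\end{proof}

\subsection{The phase transition}

The tails of the scaling function are explicit.

\begin{proposition}\label{prop:tails}
As $t\to-\infty$, $\cK(t)=-\frac14\log|t|-\frac14+o(1)$. As $t\to+\infty$,
$$
\cK(t)=\frac{t^3}{12b^2}-\frac14\log t+g_b+\mathbf 1(\kappa=0)\log2+o(1).
$$
\end{proposition}

Two priors satisfying \eqref{eq:H} therefore have the same scaling function if and only if they have the same $\kappa^2$.

For $\mathbb Z/2$ synchronization, where $P_0$ is uniform on $\{\pm1\}$, the function $\psi'$ is strictly concave \cite{DAM}. So \eqref{eq:H} holds and every $\lambda>1$ is regular. Theorem~\ref{th:1} then gives the mutual information up to $o(1)$ on every bounded range of $\lambda$. For the two-point prior of the asymmetric block model, with community sizes $p\le\frac12$ and $1-p$, the condition $\kappa^2<2$ reads $p>\frac12-\frac1{2\sqrt3}$. This is the value $p^*$ at which the phase diagram of \cite{LM} changes.

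Our hypotheses are stronger than those of \cite{LM}: we do not treat unbounded priors, discontinuous transitions or the case $\kappa^2=2$. We construct $\cK$ as a limit, with a rate of convergence, and we do not have a closed form for it. For asymmetric priors with $\kappa=0$, the term $S_n$ is only bounded above the threshold.

\subsection{Proof techniques}

We first show that the critical overlap is at most of order $(\log n/n)^{1/3}$. As in \cite{EK}, we cut the posterior into slices of fixed overlap with the signal. Concentration of measure is too weak at this scale, so we bound a fractional moment of each slice by Kahane's inequality \cite{K}. Fractional moments were combined with Guerra's interpolation in \cite{T2}.

We then run the Aizenman-Sims-Starr scheme \cite{ASS} along the curve $\lambda=1+tn^{-1/3}$. The increment of the free energy contains overlap moments of orders two and three, which we cannot compute. The key observation is that they cancel along this curve. The remainder is a fourth moment, which is summable.

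Above the threshold we use Guerra's interpolation \cite{G,KXZ} and the cavity equations of \cite{EKJ1}, which follow Talagrand \cite{T1}. What we add there is the control of these equations as they become singular, and the treatment of the sign of $\bX$.

\subsection{Finite-rank matrix estimation}

Let $P_0$ be a law on $\R^k$ with covariance $\Sigma$. After a rotation and a rescaling, $\Sigma$ is diagonal with entries $1=\omega_1=\dots=\omega_r>\omega_{r+1}\ge\dots\ge\omega_k$. We write $\|\cdot\|$ for the Frobenius norm. For positive semidefinite $\Gamma$ and $q$, let $\ell_\Gamma(y)=\int\exp(x\T\Gamma^{1/2}y-\frac12x\T\Gamma x)dP_0(x)$, define $\psi$ as before, and set $\cF(\lambda,q)=\psi(\lambda q)-\frac\lambda4\|q\|^2$. Hypothesis \eqref{eq:H} becomes
\begin{equation}\label{eq:Hk}
\cF(1,q)<0\ \text{ for all }q\ne0,\qquad\text{and}\qquad\cF(1,q)\le-c\|q\|^3\ \text{ near }0.\tag{H$_k$}
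\end{equation}
For $\lambda<1$, let $\cG(\lambda)=-\frac14\sum_{\alpha,\beta=1}^k\big(\log(1-\lambda\omega_\alpha\omega_\beta)+\lambda\omega_\alpha\omega_\beta\big)$.

\begin{theorem}\label{th:3}
Assume \eqref{eq:Hk}. There is a convex $C^1$ function $\cK$ with $\cK'>0$, which depends only on the moments of $P_0$ of order at most three, such that for $\lambda=1+tn^{-1/3}$ and $|t|\le n^{1/12}$,
$$
I(\bX;\bY)=\frac{\lambda(n-1)}4\|\Sigma\|^2-\frac{r^2}{12}\log n-\cK(t)+O\Big(\frac{t^2+\log n}{n^{1/6}}\Big).
$$
For fixed $t$, $\MMSE_n(\lambda)=\|\Sigma\|^2-(4\cK'(t)+o(1))n^{-2/3}$. If $n^{1/3}(1-\lambda_n)\to+\infty$, then
$$I(\bX;\bY)=\frac{\lambda_n(n-1)}4\|\Sigma\|^2-\cG(\lambda_n)+o(1).$$
\end{theorem}

For example, \eqref{eq:Hk} holds if $\Sigma=I_k$ and $\E e^{z\T X}\le e^{|z|^2/2}$ for all $z$, as for the uniform law on $\{\pm1\}^k$. The third moments then vanish, so that $\cF(1,q)=-\frac16\Tr q^3+O(\|q\|^4)$. A maximizer of $\cF(1,\cdot)$ satisfies $q=\E[mm\T]$, where $m=\E[X|q^{1/2}X+Z]$. The variational formula for relative entropy gives $\E|m|^2\le2I(X;q^{1/2}X+Z)=\Tr q-2\psi(q)$. Hence $\psi(q)=0$ and $q=0$.

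\section{The free energy}\label{sec:free}

\subsection{Main estimates}

Let $L$ be the likelihood ratio of $\bY$ with respect to pure noise, and let $D_n(\lambda)=\E\log L$ be the free energy, without normalization. The brackets $\langle\cdot\rangle$ denote the average over independent samples $\bx^1,\bx^2,\dots$ from the posterior (the replicas), and $\nu(\cdot)=\E\langle\cdot\rangle$. By the Nishimori identity, one replica can be replaced by $\bX$ under $\nu$. The overlaps are the $k\times k$ matrices
$$R(\bx,\bx')=\frac1n\sum_{i=1}^nx_ix_i'^{\intercal},\qquad R_{ab}=R(\bx^a,\bx^b),\qquad R=R_{12}.$$
With $A_n(\lambda)=\E[\langle x_1\T x_2\rangle^2]$, we have the standard identities (see \cite{LM})
\begin{equation}\label{eq:basic}
I(\bX;\bY)=\frac{\lambda(n-1)}4\|\Sigma\|^2-D_n,\qquad D_n'=\frac{n-1}4A_n,\qquad\MMSE_n=\|\Sigma\|^2-A_n.
\end{equation}
Since $A_n$ is non-decreasing, $D_n$ is convex. All our results follow from three propositions.

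\begin{proposition}\label{prop:window}
Assume \eqref{eq:Hk}. The functions $\cK_n(t)=D_n(1+tn^{-1/3})-\frac{r^2}{12}\log n$ converge to a limit $\cK$, which depends only on the moments of $P_0$ of order at most three. For $|t|\le n^{1/12}$,
$$|\cK_n(t)-\cK(t)|\le C(t^2+\log n)n^{-1/6}\qquad\text{and}\qquad\cK_n''(t)\le C(t^2+\log n)^2.$$
\end{proposition}

\begin{proposition}\label{prop:below}
Assume \eqref{eq:Hk}. Then $D_n(\lambda)=\cG(\lambda)+o(1)$, uniformly for $0\le\lambda\le1-n^{-3/10}$.
\end{proposition}

\begin{proposition}\label{prop:above}
Let $k=1$ and assume \eqref{eq:H}. If $1+n^{-3/10}\le\lambda_n\le\Lambda$, then
$D_n(\lambda_n)=n\phi(\lambda_n)+\cG(\lambda_n)+S_n+o(1)$, with $S_n$ as in Theorem~\ref{th:1}.
\end{proposition}

\subsection{Consequences of the main estimates}

\begin{proof}[Proof of Theorems~\ref{th:1} and~\ref{th:3} and of Proposition~\ref{prop:tails}]
The limit $\cK$ is convex. Fix $t$ and apply Proposition~\ref{prop:window} with $n=\lceil\delta^{-12}\rceil$. As $\delta\to0$, we get
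$$\cK(t+\delta)+\cK(t-\delta)-2\cK(t)=O(\delta^2\log^2\delta).$$
So $\cK$ is $C^1$, and by convexity $\cK_n'\to\cK'$ locally uniformly. With \eqref{eq:basic}, this proves the statements on the critical window. In rank one, replacing $X$ by $-X$ does not change the model, so $\cK$ depends only on $\kappa^2$.

Now let $|t|\to\infty$, and choose $n=\lfloor|t|^{30}\rfloor$ and $\lambda=1+tn^{-1/3}$. Then $|\lambda-1|\ge n^{-3/10}$, $n(\lambda-1)^4\to0$ and $\cK_n(t)-\cK(t)\to0$. For $t\to-\infty$, Proposition~\ref{prop:below} gives
$$
\cK(t)=-\frac{r^2}4(\log|t|+1)-\frac14\sum_{\omega_\alpha\omega_\beta<1}\big(\log(1-\omega_\alpha\omega_\beta)+\omega_\alpha\omega_\beta\big)+o(1).
$$
Thus $\cK$ is convex, non-decreasing and unbounded below, which forces $\cK'>0$. For $k=1$ and $t\to+\infty$, Proposition~\ref{prop:above} and \eqref{eq:small} give the second tail. When $\kappa=0$, we compute it with the uniform prior on $\{\pm1\}$.

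It remains to prove the expansions for $|t_n|\to\infty$. When $|t_n|\ge n^{1/30}$, they are Propositions~\ref{prop:below} and~\ref{prop:above}. When $|t_n|\le n^{1/30}$, they follow from Proposition~\ref{prop:window}, the tails of $\cK$ and \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
The case $t_n\to t$ follows from $\cK_n'\to\cK'$. Otherwise, convexity places $D_n'(\lambda_n)$ between the slopes of the chords from $\lambda_n$ to $\lambda_n\pm\delta|\lambda_n-1|$, and we evaluate these with Theorem~\ref{th:1}(ii). If $t_n\to-\infty$, we obtain $(1-\lambda_n)D_n'(\lambda_n)=\lambda_n/4+O(\delta)+o(1)$. If $t_n\to+\infty$, the increments of $\cG+S_n$ are bounded, while those of $n\phi$ diverge. Moreover $\phi'=q^{*2}/4$, and $q^*(\lambda)/(\lambda-1)$ extends to a positive continuous function on $[1,\Lambda]$. In both cases we conclude by letting $\delta\to0$.
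\end{proof}

\subsection{Interpolation formulas}

We will use Gaussian channels other than \eqref{eq:model}. Suppose that we observe finitely many variables $\sqrt{\gamma_e}f_e(\bX)+Z_e$, with $f_e$ bounded. Call $U(\bx,\bx')=\sum_e\gamma_ef_e(\bx)f_e(\bx')$ the \emph{kernel} of the channel. The likelihood ratio is
\begin{equation}\label{eq:L}
L=\int\exp\Big(W(\bx)-\tfrac12U(\bx,\bx)+U(\bx,\bX)\Big)dP_0^{\otimes n}(\bx),
\end{equation}
where $W$ is a centered Gaussian field with covariance $U$, independent of $\bX$. Under pure noise, with expectation $\E_0$, the term $U(\bx,\bX)$ is absent. The next lemma is the usual cavity formula \cite{T1,EKJ1}. It holds for any prior on $\bX$.

\begin{lemma}\label{lem:deriv}
Let the $\gamma_e\ge0$ be affine in $s\in[0,1]$, and let $u_{ab}=\partial_sU(\bx^a,\bx^b)$. Then $\frac d{ds}\E\log L=\frac12\nu_s(u_{12})$. If $f$ is a bounded function of $m$ replicas, then $\frac d{ds}\nu_s(f)=\nu_s(\cD f)$, where
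$$
\cD f=f\Big(\sum_{a<b\le m}u_{ab}-(m-1)\sum_{a\le m}u_{a,m+1}+\frac{m(m-1)}2u_{m+1,m+2}\Big).
$$
If $|u_{12}|\le C$ and $f\ge0$, then $\nu_s(f)\le e^{2Cm^2}\nu_{s'}(f)$ for all $s,s'\in[0,1]$.
\end{lemma}

\begin{proof}
We have $\E\log L=\E_0[L\log L]$, and $\nu_s(f)$ is the expectation under $\E_0$ of $L^{1-m}\int f\prod_{a\le m}e^{W(\bx^a)-U(\bx^a,\bx^a)/2}$. Differentiate and use Gaussian integration by parts. The terms $u_{aa}$ cancel with the derivatives of $-U(\bx^a,\bx^a)/2$. The last claim is Gr\"onwall's lemma.
\end{proof}

\section{Overlap concentration}\label{sec:overlap}

In the \emph{$(\lambda,h)$-model} we observe $\bY$ and also $\by_h=h\bX+\mathbf B_h$, where $\mathbf B$ is an independent Brownian motion and $h\geq 0$ is bounded. Its kernel is
\begin{equation}\label{eq:U}
U(\bx,\bx')=\frac{\lambda n}2\|R(\bx,\bx')\|^2+hn\Tr R(\bx,\bx')+O(1).
\end{equation}
We take $h=0$ unless $k=1$.

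\subsection{Fractional moments}

Kahane's inequality \cite{K} states the following. Let $W_1,W_2$ be continuous centered Gaussian fields on a compact set, with covariances $U_1\ge U_2$ pointwise. Let $\mu$ be a finite measure and $L_j=\int e^{W_j(\bx)-U_j(\bx,\bx)/2}d\mu(\bx)$. Then $\E L_1^p\le\E L_2^p$ for $0<p<1$. Adding an independent $\mathcal N(0,v)$ variable to $W_1$, we obtain
\begin{equation}\label{eq:kahane}
U_1+v\ge U_2\quad\Longrightarrow\quad\E L_1^p\le e^{p(1-p)v/2}\,\E L_2^p.
\end{equation}

\begin{lemma}\label{lem:renyi}
For $|p|\le\frac12$ and $\Gamma$ in a bounded set, $\E[\ell_\Gamma(Z)^{1+p}]\le1+p(1+p)\psi(\Gamma)+Cp^2\|\Gamma\|^3$.
\end{lemma}

\begin{proof}
Let $f(x)=x^{1+p}-1-(1+p)(x-1)-p(1+p)(x\log x-x+1)$. Then $f(1)=f'(1)=0$ and $f''(x)=p(1+p)(x^p-1)/x$. Hence $|f(x)|\le Cp^2|x-1|^3(x+1/x)^3$. Since $P_0$ is bounded and centered, $|\log\ell_\Gamma(y)|\le C(1+|y|)$ and $|\ell_\Gamma(y)-1|\le C\|\Gamma\|e^{C|y|}$. Take $x=\ell_\Gamma(Z)$ and use $\E\ell_\Gamma(Z)=1$.
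\end{proof}

For a $k\times k$ matrix $M$, let $L_M$ be the integral \eqref{eq:L} restricted to $\|R(\bx,\bX)-M\|\le1/n$. Since $L_M\le L$, we have for $0<p\le\frac12$
\begin{equation}\label{eq:slice}
\nu(\|R-M\|\le1/n)=\E[L_M/L]\le\E[(L_M/L)^{p/2}]\le\big(\E L_M^p\ \E L^{-p}\big)^{1/2}.
\end{equation}
The range of $R$ is covered by $O(n^{k^2})$ such slices. Define $\Phi(Q)=\psi(\lambda Q+h)-\frac\lambda4\|Q\|^2$.

\begin{lemma}\label{lem:slice}
Let $Q=(MM\T)^{1/2}$ and $Q'=(M\T M)^{1/2}$. For $M$ and $Q_0\succeq0$ in bounded sets and $0<p\le\frac12$,
\begin{align*}
\log\E L_M^p&\le C+n\big(p^2\Phi(Q)+p\Phi(Q')+Cp^2(\|M\|+h)^3\big),\\
\log\E L^{-p}&\le C+n\big(-p(1-p)\Phi(Q_0)+Cp^2(\|Q_0\|+h)^3\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\Gamma=\lambda Q+h$. From \eqref{eq:U} and $\|R-Q\|^2\ge0$ we get
$$U(\bx,\bx')+\tfrac{\lambda n}2\|Q\|^2+C\ge\sum_ix_i\T\Gamma x_i'.$$
On the slice we have $U(\bx,\bX)\le\sum_ix_i\T(\lambda M+h)X_i-\frac{\lambda n}2\|M\|^2+C$.

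Write $\lambda M+h=\Gamma^{1/2}O\Gamma_1^{1/2}$, with $O$ orthogonal and $0\preceq\Gamma_1\preceq\lambda Q'+h$. If $h=0$, the singular value decomposition gives this with $\Gamma_1=\lambda Q'$. If $k=1$, it follows from $|\lambda M+h|\le\Gamma$. Apply \eqref{eq:kahane} conditionally on $\bX$, insert the bound on $U(\bx,\bX)$, and remove the restriction to the slice. The integral factorizes. Since $\|Q\|=\|Q'\|=\|M\|$,
\begin{equation}\label{eq:factor}
\E L_M^p\le Ce^{-p(1+p)\lambda n\|M\|^2/4}\prod_{i=1}^n\E\big[\ell_\Gamma(Z+O\Gamma_1^{1/2}X_i)^p\big].
\end{equation}
Each factor equals $\E[\ell_\Gamma(Z)^p\ell_{\Gamma_1}(O\T Z)]$. By H\"older's inequality and Lemma~\ref{lem:renyi}, its logarithm is at most $p^2\psi(\Gamma)+p\psi(\Gamma_1)+Cp^2(\|M\|+h)^3$. As $\psi$ is non-decreasing, the first bound follows.

For the second bound, note that $\E L^{-p}=\E_0L^{1-p}$. Apply \eqref{eq:kahane} with exponent $1-p$ and with $Q_0$ in place of $Q$, and then Lemma~\ref{lem:renyi} with $-p$.
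\end{proof}

\subsection{Below and near the threshold}

\begin{proposition}\label{prop:four}
Assume \eqref{eq:Hk}, $h=0$ and $\lambda\le2$. Then $\nu(\|R\|^4)\le C\rho^4$ holds with
$$
\rho=|\lambda-1|+\Big(\frac{\log n}n\Big)^{1/3},\qquad\text{and for $\lambda<1$ also with}\qquad\rho=\Big(\frac{\log n}{n(1-\lambda)}\Big)^{1/2}.
$$
This remains true if the $X_i$ are independent and each has one of two fixed laws satisfying \eqref{eq:Hk}.
\end{proposition}

\begin{proof}
The quantity $\nu(\|R\|^4)$ is the mean squared norm of the conditional expectation of a tensor given $\bY$. It is therefore non-decreasing in $\lambda$, and we may assume $\lambda\ge\frac12$. On bounded sets, \eqref{eq:Hk} gives
$$\Phi(Q)=\cF(1,\lambda Q)+\tfrac{\lambda(\lambda-1)}4\|Q\|^2\le-c\|Q\|^3+\tfrac{\lambda(\lambda-1)}4\|Q\|^2.$$
Also $\E L^{-p}=\E_0L^{1-p}\le1$. Take for $p$ a small constant. Then \eqref{eq:slice} and Lemma~\ref{lem:slice} yield
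$$
\nu(\|R-M\|\le1/n)\le C\exp\Big(-cn\|M\|^3+\tfrac{p(1+p)\lambda}8\,n(\lambda-1)\|M\|^2\Big).
$$
For either choice of $\rho$, a union bound gives $\nu(\|R\|>C\rho)\le n^{-10}$. With two laws, we bound each factor of \eqref{eq:factor} using its own law.
\end{proof}

\subsection{Above the threshold}

In this subsection $k=1$, $1+n^{-3/10}\le\lambda\le\Lambda$ and $q=q^*(\lambda)$. By Lemma~\ref{lem:scalar}, $nq^3\ge cn^{1/10}$. We set
$$\eta=q(nq^3)^{-1/5},\qquad\text{so that}\qquad\eta/q\le Cn^{-1/50}.$$

\begin{proposition}\label{prop:conc}
Fix $T>0$. Let $1/\log n\le\theta\le1$ and $h\geq 0$ satisfy $|h-(1-\theta)\lambda q|\le T/(nq)$. In the $(\theta\lambda,h)$-model:
\begin{enumerate}
\item[(a)] $\nu\big(\big||R|-q\big|>\eta\big)\le n^{-10}$;
\item[(b)] $\nu(R\le-q/2)\le e^{-hnq/4}$;
\item[(c)] if $\kappa\ne0$, $\theta=1$ and $h=0$, then $\nu(R\le0)\le2n^{-10}$.
\end{enumerate}
\end{proposition}

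\begin{proof}
(a) Here $\Phi(x)=\psi(\theta\lambda x+h)-\theta\lambda x^2/4$. Let $x=|M|$ satisfy $|x-q|\ge\eta/2$, and put $d=x+q+1-\theta$. If $h=(1-\theta)\lambda q$, then
$$
\Phi(x)=\cF\big(\lambda,\theta x+(1-\theta)q\big)+\tfrac\lambda4(1-\theta)\big(q^2-\theta(x-q)^2\big).
$$
By \eqref{eq:gap} and $\phi(\lambda)\le Cq^3$,
$$
\Phi(q)-\Phi(x)\ge c\theta^3d\,(x-q)^2,\qquad\Phi(q)\le Cq^2d.
$$
Since $\psi'(\gamma)\le C\gamma$, changing $h$ by $T/(nq)$ changes $\Phi(x)$ by $O(T(x+q)/(nq))$. As $nq\eta^2\gg\log^3n$, both inequalities remain valid. By Lemma~\ref{lem:slice} with $Q_0=q$,
\begin{align}
\log\big(\E L_M^p\ \E L^{-p}\big)&\le C+n\big(p(1+p)(\Phi(x)-\Phi(q))+2p^2\Phi(q)+Cp^2(x+q)^3\big)\label{eq:both}\\
&\le C+nd\big(-cp\theta^3(x-q)^2+Cp^2(x+q)^2\big).\nonumber
\end{align}
Choose $p=c'\theta^3(x-q)^2/(x+q)^2$ with $c'$ small. The right side is then at most
$$C-cn\theta^6\frac{(x-q)^4}{x+q}\le C-c\theta^6(nq^3)^{1/5}.$$
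We conclude by \eqref{eq:slice} and a union bound.

(b) Assume $h>0$. Write $\by_h=\sqrt h(\sqrt h\bX+\mathbf z)$ and $\ell(\mathbf w)=\E[e^{\sqrt h\,\mathbf w\T\bX-h|\bX|^2/2}\,|\,\bY]$. Then
$$\langle e^{-h\bx\T\bX}\rangle=\ell(\mathbf z)\cdot\ell(\sqrt h\bX+\mathbf z)^{-1},$$
and both factors have mean one. Jensen's and the Cauchy-Schwarz inequalities give $\nu(e^{-hnR/2})\le1$.

(c) By (a), it is enough to consider $-2q\le M\le-q/2$. Let $\gamma=\lambda|M|$, $\ell=\ell_\gamma(Z)$ and $\tilde\ell=\ell_\gamma(-Z)$. The factors in \eqref{eq:factor} equal
$$\E[\ell^p\tilde\ell]=\E[\ell^{1+p}]-\tfrac12\E[(\ell-\tilde\ell)(\ell^p-\tilde\ell^p)]\le\E[\ell^{1+p}]-cp\,\E[(\ell-\tilde\ell)^2\mathbf 1(|Z|\le1)].$$
The last expectation is at least $c\gamma^3$. Indeed, $\ell-\tilde\ell=\frac\kappa3\gamma^{3/2}(Z^3-3Z)+O(\gamma^{5/2})$ on $|Z|\le1$, and for $\gamma>0$ the analytic function $\ell_\gamma$ is not even. We may therefore subtract $cpnq^3$ from the right side of \eqref{eq:both}, which becomes at most $C+nq^3(Cp^2-cp)$. Take for $p$ a small constant.
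\end{proof}

\section{The critical window (Propositions~\ref{prop:window} and~\ref{prop:below})}\label{sec:ass}

\subsection{Adding one variable}

Add a variable $X_{n+1}\sim P_0$ to the model \eqref{eq:model}, together with the observations $\sqrt{s\lambda/n}\,X_i\T X_{n+1}+Z_{i,n+1}$ for $i\le n$. We denote its replicas by $\sigma^a$, and $R_{ab}$ remains the overlap of the first $n$ variables. Lemma~\ref{lem:deriv} applies with
$$u_{ab}=\lambda(\sigma^a)\T R_{ab}\,\sigma^b.$$
Under $\nu_0$, the $\sigma^a$ are i.i.d.\ with law $P_0$ and independent of the rest. At $s=1$ we obtain the model of size $n+1$ with parameter $\lambda^+=\lambda(n+1)/n$.

Let $\rho\le C$ be one of the two values in Proposition~\ref{prop:four}. Since $|u_{ab}|\le C\|R_{ab}\|$, Lemma~\ref{lem:deriv} gives
\begin{equation}\label{eq:taylor}
\Big|\frac{d^j}{ds^j}\nu_s(f)\Big|\le C\sum_{a<b}\nu_0\big(|f|\,\|R_{ab}\|^j\big),\qquad j\le3,
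\end{equation}
where the sum has a bounded number of terms. For $e=(\alpha,\beta)\in\{1,\dots,k\}^2$, let $R_e$ be the corresponding entry of $R$, and set
$$v_e=\nu_0(R_e^2),\qquad\pi_e=\omega_\alpha\omega_\beta,\qquad A=A_{n+1}(\lambda^+).$$

\begin{lemma}\label{lem:cavity}
We have
\begin{align}
(1-\lambda\pi_e)v_e&=\pi_e/n+O(\sqrt{v_e}\,\rho^2+\rho/n),\label{eq:c1}\\
A&=\lambda\textstyle\sum_e\pi_ev_e+O(\rho^3),\label{eq:c2}\\
A&=\textstyle\sum_e(v_e-\pi_e/n)+O(\rho^4+\rho/n),\label{eq:c3}\\
D_{n+1}(\lambda^+)-D_n(\lambda)&=\tfrac\lambda6A+\tfrac{\lambda^2}{12}\textstyle\sum_e\pi_ev_e+O(\rho^4).\label{eq:c4}
\end{align}
\end{lemma}

\begin{proof}
Let $\zeta_e=\sigma^1_\alpha\sigma^2_\beta$. The $n+1$ variables are exchangeable under $\nu_1$, so
\begin{equation}\label{eq:exch}
\nu_1(R_e^2)=\tfrac1n\nu_1(\zeta_e^2)+\tfrac{n-1}n\nu_1(\zeta_eR_e),\qquad A=\textstyle\sum_e\nu_1(\zeta_eR_e).
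\end{equation}
We expand at $s=0$, and bound the remainders by \eqref{eq:taylor} and H\"older's inequality. Under $\nu_0$, every term in which some $\sigma^a$ appears exactly once vanishes. In particular, only $u_{12}$ contributes to $\nu_0(\cD(\zeta_eR_e))$, and $\nu_0(\cD\|R\|^2)=0$. We obtain
\begin{align*}
\nu_1(\zeta_e^2)&=\pi_e+O(\rho),&\nu_1(\zeta_eR_e)&=\lambda\pi_ev_e+O(\sqrt{v_e}\,\rho^2),\\
\nu_1(R_e^2)&=v_e+O(\sqrt{v_e}\,\rho^2),&\nu_1(\|R\|^2)&=\textstyle\sum_ev_e+O(\rho^4).
\end{align*}
With \eqref{eq:exch} and $v_e\le C\rho^2$, this proves \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3}.

The left side of \eqref{eq:c4} equals $\frac12\int_0^1g$, where $g(s)=\nu_s(u_{12})$. This function satisfies
$$g(0)=0,\qquad g'(0)=\nu_0(u_{12}^2)=\lambda^2\textstyle\sum_e\pi_ev_e,\qquad g(1)=\lambda A,\qquad|g'''|\le C\rho^4.$$
The rule $\int_0^1g=\frac13g(1)+\frac16g'(0)$ is exact for $s$ and $s^2$. It therefore holds for $g$ up to $O(\rho^4)$.
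\end{proof}

\subsection{The Aizenman-Sims-Starr scheme along the scaling curve}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Let $|t|\le n^{1/12}$, $\eps=tn^{-1/3}$ and $\lambda=1+\eps$. We take
$$\rho=|\eps|+(\log n/n)^{1/3},\qquad\delta_n=\rho^4+n^{-1/2}\rho^2.$$
Note that $\rho/n\le\rho^4$. By Lemma~\ref{lem:deriv}, \eqref{eq:U} and Proposition~\ref{prop:four},
\begin{equation}\label{eq:second}
D_n''(\lambda)\le C\big(n^2\nu(\|R\|^4)+1\big)\le Cn^2\rho^4.
\end{equation}
This gives the bound on $\cK_n''$.

\medskip\noindent\textbf{Step 1: the non-critical entries.}
If $\pi_e<1$, then $1-\lambda\pi_e\ge c$, and \eqref{eq:c1} gives $v_e\le C(1/n+\rho^4)$. Using \eqref{eq:c1} again, $(1-\pi_e)v_e=\pi_e/n+O(\delta_n)$. We subtract these identities from \eqref{eq:c3}. Exactly $r^2$ pairs $e$ have $\pi_e=1$, so
$$\sum_e\pi_ev_e=A+\frac{r^2}n+O(\delta_n).$$
Thus \eqref{eq:c4} becomes
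\begin{equation}\label{eq:up}
D_{n+1}(\lambda^+)-D_n(\lambda)=\Big(\frac\lambda6+\frac{\lambda^2}{12}\Big)A+\frac{r^2}{12n}+O(\delta_n).
\end{equation}

\noindent\textbf{Step 2: the cancellation.}
Let $\lambda'=1+t(n+1)^{-1/3}$. Then $n(\lambda'-\lambda^+)=-\lambda-\eps/3+O(1/n)$. We have $D_{n+1}'(\lambda^+)=nA/4$ and $A\le C\rho^2$. By \eqref{eq:second} for the model of size $n+1$,
\begin{equation}\label{eq:down}
D_{n+1}(\lambda')-D_{n+1}(\lambda^+)=-\Big(\frac\lambda4+\frac\eps{12}\Big)A+O(\rho^4).
\end{equation}
In the sum of \eqref{eq:up} and \eqref{eq:down}, the coefficient of the unknown quantity $A$ is
$$\frac\lambda6+\frac{\lambda^2}{12}-\frac\lambda4-\frac\eps{12}=\frac{\eps^2}{12},$$
and $\eps^2A\le C\rho^4$. We conclude that
$$|\cK_{n+1}(t)-\cK_n(t)|\le C\delta_n.$$
The same bound holds at every size $m\ge n$ with the same $t$. Moreover $\delta_m\le C(t^2+\log m)m^{-7/6}$, because $|t|\le m^{1/12}$. Summing over $m\ge n$ proves that $\cK_n(t)$ converges, at the stated rate.

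\medskip\noindent\textbf{Step 3: universality.}
Let $P_0$ and $P_0'$ satisfy \eqref{eq:Hk} and have the same moments up to order three. Fix $t$. In the model of size $n+1$, we replace $P_0$ by $P_0'$ one variable at a time, as in Lindeberg's method.

At each step, the free energy is that of the other $n$ variables plus $\frac12\int_0^1g$, with $g$ as above. For $j\le2$, the derivative $g^{(j)}(0)=\nu_0(\cD^ju_{12})$ contains each $\sigma^a$ at most three times. It is therefore the same for the two laws. The last part of Proposition~\ref{prop:four} gives $|g'''|\le C\rho^4$. The total change of the free energy is thus $O(n\rho^4)=o(1)$.
\end{proof}

\subsection{The subcritical phase}

\begin{proof}[Proof of Proposition~\ref{prop:below}]
Take $\rho^2=\log n/(n(1-\lambda))$, so that $\rho/n\le\rho^3$. By \eqref{eq:c1} and \eqref{eq:c2},
$$
D_{n+1}'(\lambda^+)=\frac{nA}4=\frac14\sum_e\frac{\lambda\pi_e^2}{1-\lambda\pi_e}+O\Big(\frac{n\rho^3}{1-\lambda}\Big)
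=\cG'(\lambda^+)+O\Big(\frac{\log^{3/2}n}{n^{1/2}(1-\lambda)^{5/2}}\Big).
$$
We integrate over $\lambda^+\in[0,1-(n+1)^{-3/10}]$. The total error is $O(n^{-1/20}\log^{3/2}n)$.
\end{proof}

\section{The supercritical phase (Proposition~\ref{prop:above})}\label{sec:above}

We keep the notation $\lambda=\lambda_n$, $q$ and $\eta$ of Proposition~\ref{prop:conc}, and we write $D(\lambda,h)$ for the free energy of the $(\lambda,h)$-model. In this section $\sigma^a=x_n^a$. By Lemma~\ref{lem:deriv},
\begin{equation}\label{eq:partials}
\partial_\lambda D=\frac n4\nu(R^2)-\frac14\nu\big((\sigma^1\sigma^2)^2\big),\qquad\partial_hD=\frac n2\nu(R).
\end{equation}

\subsection{Cavity equations}

Consider the $(\theta\lambda,(1-\theta)\lambda q)$-model, for $\theta\in[0,1]$. Set $z=\theta\lambda$, $d=q+1-\theta$, $\bar R_{ab}=R_{ab}-q$ and
$$V_0=\nu(\bar R_{12}^2),\qquad V_1=\nu(\bar R_{12}\bar R_{13}),\qquad V_2=\nu(\bar R_{12}\bar R_{34}).$$
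The linear system in the next proof is that of \cite{EKJ1}. We derive it again because we need to know how the error depends on $d$.

\begin{lemma}\label{lem:V}
Let $\mathcal E=\theta\nu(|\bar R|^3)+\nu(|\bar R|)/n+n^{-2}$ and
$$v(\theta)=\frac{\mu_0}{(1-z\mu_1)^2}+\frac{2\mu_2}{1-z\mu_2}-\frac{\mu_1}{1-z\mu_1}.$$
Then $|v(\theta)|\le C/d$, $\ |V_0-v(\theta)/n|\le C\mathcal E/d$, and $\nu((\sigma^1\sigma^2)^2)=a_0+q^2+O(\nu(|\bar R|)+1/n)$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, give the entries $(i,n)$ the signal-to-noise ratio $sz/n$, and give the side observation of $X_n$ the ratio $\lambda q-szq$. Then $\nu_1=\nu$, and Lemma~\ref{lem:deriv} applies with
$$u_{ab}=z\sigma^a\sigma^b\bar R^-_{ab},\qquad\bar R_{ab}^-=\bar R_{ab}-\sigma^a\sigma^b/n.$$
Under $\nu_0$ the last variable is independent of the others, with posterior $\langle\cdot\rangle_*$. Bounding the first derivative in $s$ proves the last claim.

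Let $\zeta=\sigma^1\sigma^2-q$. Then $\nu_0(\zeta)=0$, and $\nu_0(\zeta\sigma^a\sigma^b)$ equals $a_0$, $a_1$ or $a_2$ according as $\{a,b\}$ shares two, one or no elements with $\{1,2\}$. By symmetry between the variables,
$$\nu(\bar R_{12}\bar R_{ab})=\nu(\zeta\bar R_{ab}^-)+\tfrac1n\nu(\zeta\sigma^a\sigma^b).$$
Expand at $s=0$, to order one for the first term and to order zero for the second. Then replace each $\nu_0(\bar R^-_{ab}\bar R^-_{a'b'})$ by $\nu(\bar R_{ab}\bar R_{a'b'})$. By Lemma~\ref{lem:deriv}, all the errors are $O(\mathcal E)$. Counting the terms of $\cD$ with $m=4$, we find
$$
\begin{pmatrix}V_0\\V_1\\V_2\end{pmatrix}
=\frac1n\begin{pmatrix}a_0\\a_1\\a_2\end{pmatrix}
+z\begin{pmatrix}a_0&-2a_1&a_2\\a_1&a_0-a_1-2a_2&3a_2-2a_1\\a_2&4a_1-6a_2&a_0-6a_1+6a_2\end{pmatrix}
\begin{pmatrix}V_0\\V_1\\V_2\end{pmatrix}+O(\mathcal E).
$$
With $W_1=V_0-2V_1+V_2$ and $W_2=V_0-3V_1+2V_2$, the system becomes triangular:
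\begin{align*}
(1-z\mu_j)W_j&=\mu_j/n+O(\mathcal E),\qquad j=1,2,\\
(1-z\mu_1)V_0&=a_0/n+z\mu_0W_1-2z(\mu_1-\mu_2)W_2+O(\mathcal E).
\end{align*}
By \eqref{eq:mu}, $1-z\mu_j\ge cd$, while $|\mu_0|+|\mu_1-\mu_2|\le Cq\le Cd$. Solving the system therefore multiplies the error by at most $C/d$. The solution is $v(\theta)/n$, because $a_0=\mu_0+2\mu_2-\mu_1$. The same bounds give $|v|\le C/d$.
\end{proof}

\subsection{Guerra's interpolation}

Fix $T>0$, and set $h_T=T/(nq)$ and $\theta_T=1-T/(\lambda nq^2)$, so that $h_T=(1-\theta_T)\lambda q$. Below, $o(1)$ refers to $n\to\infty$ with $T$ fixed.

\begin{lemma}\label{lem:guerra}
We have $D(\lambda,h_T)=n\phi(\lambda)+\cG(\lambda)+T/2+O(e^{-T/4})+o(1)$.
\end{lemma}

\begin{proof}
Integrate \eqref{eq:partials} along the path $\theta\mapsto(\theta\lambda,(1-\theta)\lambda q)$. Since $D(0,\lambda q)=n\psi(\lambda q)$,
\begin{equation}\label{eq:sum}
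D(\theta_T\lambda,h_T)=n\phi(\lambda)+\frac T4+\frac\lambda4\int_0^{\theta_T}\Big(nV_0-\nu\big((\sigma^1\sigma^2)^2\big)\Big)d\theta.
\end{equation}
On the other hand, $\cG(\lambda)=\frac\lambda4\int_0^1(v(\theta)-a_0-q^2)d\theta$. We compare the two integrals on three ranges, writing $\tau=\lambda nq^2(1-\theta)$.

If $\theta\le1/\log n$, then $d\ge\frac12$ and $\mathcal E\le C(\theta V_0+1/n)$. Lemma~\ref{lem:V} gives $nV_0\le C$. This range contributes $o(1)$ to both integrals.

If $\theta\ge1/\log n$ and $\tau\ge\log^2n$, Proposition~\ref{prop:conc}(a,b) gives $\nu(|\bar R|>\eta)\le2n^{-10}$. Hence $\mathcal E\le C\eta(V_0+1/n)$. As $\eta/d\le\eta/q\to0$, Lemma~\ref{lem:V} gives first $nV_0\le C/d$ and then $|nV_0-v(\theta)|\le C\eta/d^2$. It also gives $\nu((\sigma^1\sigma^2)^2)=a_0+q^2+O(\eta)$. On this range the integrals differ by $O(\eta/q)=o(1)$.

The range $\tau\le\log^2n$ contributes $O(\log^2n/(nq^3))=o(1)$ to $\cG$ and to the last term of the integrand in \eqref{eq:sum}. On this range, Proposition~\ref{prop:conc}(a,b) gives $V_0\le C(\eta^2+q^2e^{-\tau/4})$. So $nV_0$ contributes at most
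$$C\int_T^{\log^2n}\big(\eta^2/q^2+e^{-\tau/4}\big)d\tau\le Ce^{-T/4}+o(1).$$

Finally, \eqref{eq:partials} and Proposition~\ref{prop:conc}(a) give $D(\lambda,h_T)-D(\theta_T\lambda,h_T)=T/4+o(1)$.
\end{proof}

\subsection{Removing the perturbation}

It remains to compare $D(\lambda,h_T)$ with $D_n(\lambda)=D(\lambda,0)$. We index by $h$ the averages in the $(\lambda,h)$-model, and we set $\bm_h=\langle\bx\rangle_h$ and $N_h=\frac1n\langle\bx\bx\T\rangle_h$. Let $\bv=\bv(\bY)$ be a unit top eigenvector of $N_0$, and let $\xi(\bx)=\bv\T\bx/\sqrt{nq}$.

\begin{lemma}\label{lem:two}
Under $\nu_{h=0}$, we have $R_{12}/q-\xi(\bx^1)\xi(\bx^2)\to0$ and $|\xi(\bx^1)|\to1$ in probability.
\end{lemma}

\begin{proof}
Fix $T'>0$ and let $h=T'/(nq)$. The process $N_h$ is a martingale, and $\E\|N_h\|^2=\nu_h(R^2)$. Proposition~\ref{prop:conc}(a) therefore gives $\E\|N_h-N_0\|^2=\nu_h(R^2)-\nu_0(R^2)=o(q^2)$. Parts (a) and (b) give
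$$
\E\big\|N_h-\tfrac1n\bm_h\bm_h\T\big\|^2=\nu_h(R_{12}^2-2R_{12}R_{13}+R_{12}R_{34})\le Cq^2\big(e^{-T'/4}+o(1)\big).
$$
Let $\Pi=I-\bv\bv\T$. The distance from $N_0$ to the matrices of rank at most one is $\|\Pi N_0\Pi\|$. Since $T'$ is arbitrary,
$$\nu_0\big((R_{12}-q\xi(\bx^1)\xi(\bx^2))^2\big)=\E\|\Pi N_0\Pi\|^2=o(q^2).$$
With Proposition~\ref{prop:conc}(a), this shows that $|\xi(\bx^a)\xi(\bx^b)|\to1$ for $a\ne b$. Applying this to the three pairs among three replicas gives $|\xi(\bx^1)|\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:above}]
Let $\chi=1$ if $\bv\T\bX\ge0$ and $\chi=-1$ otherwise, and let $\bm_h^\chi=\E[\bX|\bY,\by_h,\chi]$. The chain rule and the I-MMSE relation \cite{GSV} give
\begin{equation}\label{eq:chain}
I(\chi;\by_{h_T}|\bY)=I(\bX;\by_{h_T}|\bY)-I(\bX;\by_{h_T}|\bY,\chi)=\frac12\int_0^{h_T}\big(\E|\bm_h^\chi|^2-\E|\bm_h|^2\big)dh.
\end{equation}

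We claim that $\E|\bm_h^\chi|^2=nq(1+o(1))$, uniformly for $h\le h_T$. By Lemma~\ref{lem:two} and the Nishimori identity,
$$\E|\bm_h^\chi|^2\ge\big(\E[\chi\,\bv\T\bm_h^\chi]\big)^2=\big(\E|\bv\T\bX|\big)^2\ge nq(1-o(1)).$$
For the upper bound, let $J_\pm$ be the indicators of the two half-spaces that define $\chi$, and let $B=\mathbf 1(R_{12}>q+\eta)$. The Cauchy-Schwarz inequality gives $\langle BJ_\pm(\bx^1)J_\pm(\bx^2)\rangle_h\le\langle B\rangle_h^{1/2}\langle J_\pm\rangle_h$. Hence
$$
\frac1n\E|\bm_h^\chi|^2=\E\sum_\pm\frac{\langle R_{12}J_\pm(\bx^1)J_\pm(\bx^2)\rangle_h}{\langle J_\pm\rangle_h}\le q+\eta+C\nu_h(B)^{1/2}.
$$
The claim follows from Proposition~\ref{prop:conc}(a).

Since $\partial_hD=\frac12\E|\bm_h|^2$, equation \eqref{eq:chain} now reads
$$D(\lambda,h_T)-D_n(\lambda)=\frac T2-I(\chi;\by_{h_T}|\bY)+o(1).$$
With Lemma~\ref{lem:guerra}, we obtain
$$D_n(\lambda)=n\phi(\lambda)+\cG(\lambda)+H(\chi|\bY)-H(\chi|\bY,\by_{h_T})+O(e^{-T/4})+o(1).$$
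The variable $\bv\T\by_{h_T}/\sqrt{h_T}$ equals $\sqrt T\xi(\bX)$ plus an independent standard Gaussian. Its sign differs from $\chi$ with probability at most $e^{-T/2}+o(1)$. By Fano's inequality, $H(\chi|\bY,\by_{h_T})$ tends to $0$ as $n\to\infty$ and then $T\to\infty$. Therefore
$$D_n(\lambda)=n\phi(\lambda)+\cG(\lambda)+H(\chi|\bY)+o(1),\qquad0\le H(\chi|\bY)\le\log2.$$

If $P_0$ is symmetric, the posterior is invariant under $\bx\mapsto-\bx$. As $\mathbb P(\bv\T\bX=0)\to0$, we get $H(\chi|\bY)\to\log2$. If $\kappa\ne0$, Proposition~\ref{prop:conc}(c) and Lemma~\ref{lem:two} show that two replicas lie in the same half-space with probability tending to one. Then $H(\chi|\bY)\to0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALR} M. Aizenman, J. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington-Kirkpatrick spin glass model. \emph{Comm. Math. Phys.}, 112, 1987.
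\bibitem{ASS} M. Aizenman, R. Sims and S. Starr. Extended variational principle for the Sherrington-Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 68, 2003.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.
\bibitem{BDM} J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur and L. Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula. \emph{NIPS}, 2016.
\bibitem{BKR} J. Barbier, J. Ko and A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.
\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 174, 2019.
\bibitem{BV} A. Bloemendal and B. Vir\'ag. Limits of spiked random matrices I. \emph{Probab. Theory Related Fields}, 156, 2013.
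\bibitem{DAM} Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. \emph{Information and Inference}, 6, 2017.
\bibitem{DH} H. Du and B. Huang. Fluctuations of the Sherrington-Kirkpatrick free energy at critical temperature. Preprint, 2026.
\bibitem{EK} A. El Alaoui and F. Krzakala. Estimation in the spiked Wigner model: a short proof of the replica formula. \emph{ISIT}, 2018.
\bibitem{EKJ1} A. El Alaoui, F. Krzakala and M. Jordan. Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. arXiv:1710.02903.
\bibitem{EKJ2} A. El Alaoui, F. Krzakala and M. Jordan. Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.}, 48, 2020.
\bibitem{G} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233, 2003.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
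\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{JKOP} I. Johnstone, Y. Klochkov, A. Onatski and D. Pavlyshyn. Spin glass to paramagnetic transition and triple point in spherical SK model. \emph{J. Stat. Phys.}, 191, 2024.
\bibitem{K} J.-P. Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec}, 9, 1985.
\bibitem{KXZ} F. Krzakala, J. Xu and L. Zdeborov\'a. Mutual information in rank-one matrix estimation. \emph{ITW}, 2016.
\bibitem{La} B. Landon. Free energy fluctuations of the two-spin spherical SK model at critical temperature. \emph{J. Math. Phys.}, 63, 2022.
\bibitem{LM} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields}, 173, 2019. arXiv:1611.03888.
\bibitem{LKZ} T. Lesieur, F. Krzakala and L. Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \emph{Allerton}, 2015.
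\bibitem{M} J.-C. Mourrat. Hamilton-Jacobi equations for finite-rank matrix inference. \emph{Ann. Appl. Probab.}, 30, 2020.
\bibitem{PRS} G. Parisi, F. Ritort and F. Slanina. Critical finite-size corrections for the Sherrington-Kirkpatrick spin glass. \emph{J. Phys. A}, 26, 1993.
\bibitem{T2} M. Talagrand. Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. \emph{J. Stat. Phys.}, 126, 2007.
\bibitem{T1} M. Talagrand. \emph{Mean field models for spin glasses}, Volumes I and II. Springer, 2011.
\end{thebibliography}
\end{document}
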